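# Improved Maximum Inner Product Search (MIPS) via Coded Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrivastava and Li showed that $c$-approximate MIPS with threshold $S_0$, in a space of radius $M$, can be solved with query time about $n^{\rho}$ for some $\rho<1$. For their scheme, and for the best hashing schemes found since, $1-\rho$ vanishes linearly with $s=S_0/M^2$. We give an index of nearly linear size for which, at fixed $c$,
$$1-\rho\ \ge\ \kappa^{-1/2}/\mathrm{polylog}(1/s)$$
whenever no inner product with the query is below $-\kappa S_0$, where $\kappa\ge1$. For nonnegative inner products, and for unsigned search, this improves the dependence on the radius exponentially. For arbitrary inputs the improvement is nearly quadratic. In the first two cases we also remove the threshold and all assumptions on norms. The main tool is a table, based on coded caching, from which many inner products with one query can be recovered by reading about one cell for each.

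## 1 Introduction

This paper is about *Maximum Inner Product Search (MIPS)*. A collection $\mathcal S\subset\mathbb R^D$ of $n$ points is preprocessed. Then, for a query $q$, we want to approximate
$$\arg\max_{x\in\mathcal S}\ q^Tx .$$
The task arises in recommendation and in prediction with many labels [2]. In the approximate version, all norms are at most $M$, some point has $q^Tx\ge S_0$, and we must find a point with $q^Tx\ge cS_0$. Throughout,
$$s=\frac{S_0}{M^2}\in(0,1],\qquad \ell=100+\Big\lceil 4\log_2\frac1{(1-c)s}\Big\rceil. \tag{1}$$
If the query time is $n^{\rho}$, we call $1-\rho$ the *saving*.

**Asymmetric hashing.** The main theorem of Shrivastava and Li [1] gives a positive saving for every $c<1$ and $s>0$, using the scheme Sign-ALSH. Later work improved the exponent [4–7]. All these savings are $O((1-c)s)$ for small $s$, so they deteriorate quickly when the vectors are long compared with the inner products of interest.

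**Our contribution.** We propose an index, **Coded-MIPS**, whose saving is governed mainly by the range of the actual inner products. Define
$$\kappa(q)=\max\Big\{1,\ -\min_{x\in\mathcal S}\frac{q^Tx}{S_0}\Big\}\ \le\ \frac1s .$$
With space about $n^{1+\delta}$, the saving is $\Omega\big(\delta\,\ell^{-30}\sqrt{(1-c)/\kappa(q)}\big)$ (Theorem 2). Queries are answered one at a time, and $\kappa(q)$ need not be known. For fixed $\delta$ and small $s$, the comparison is as follows.

| Method | Saving |
|---|---|
| Sign-ALSH [1] | $O((1-c)s)$ |
| Data-dependent hashing [5–7] | $\Theta((1-c)s)$ |
| Coded-MIPS, any query | $\Omega(\sqrt{(1-c)s}/\ell^{30})$ |
| Coded-MIPS, nonnegative or unsigned | $\Omega(\sqrt{1-c}/\ell^{30})$ |

Thus the exponent improves on every input once $(1-c)s$ is below an absolute constant. For nonnegative or unsigned search, Theorem 3 gives an exponent that depends on neither $M$ nor $S_0$.

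## 2 Review: Approximate MIPS and Hashing

**Definition** ($c$-approximate MIPS). *Let $0<c<1$ and $0<S_0\le M^2$. Data and queries have norm at most $M$. For each fixed query $q$, if some $x\in\mathcal S$ has $q^Tx\ge S_0$, the index must return, with probability at least $0.9$, a point with $q^Tx\ge cS_0$. The unsigned version uses $|q^Tx|$ in both places.*

As usual for random projections, we count exact operations on real numbers and allow Gaussian sampling.

Padding data and queries to a common norm [3, 4] turns MIPS into Euclidean near neighbor search with approximation $C=\sqrt{(1-cs)/(1-s)}$. This gives the best hashing bounds known.

**Fact 1** [5–7]. *If $C^2\sqrt{\rho_q}+(C^2-1)\sqrt{\rho_u}\ge\sqrt{2C^2-1}$, then $c$-approximate MIPS can be solved with query time $n^{\rho_q+o(1)}$ and space $n^{1+\rho_u+o(1)}$, apart from factors of $D$. In particular, one may take*
$$\rho_q=\rho_u=\frac{1-s}{1+s-2cs}.$$

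For $s\le1/2$ and $\rho_u\le1$, the condition in Fact 1 forces $1-\rho_q\le8(1-c)s$. We use Fact 1 only for comparison.

## 3 Review of Algebraic Methods

More is known when many queries are given together. Valiant [8] amplifies inner products with tensor powers or Chebyshev polynomials, adds up the points in groups, and compares the groups by fast matrix multiplication. See [6, 9] for unsigned search. Alman, Chan and Williams [10] obtain a saving of $\tilde\Omega(\varepsilon^{1/3})$ for batched $(1+\varepsilon)$-approximate nearest neighbors.

These algorithms do not apply to a single query. The recent matrix product data structures [11, 12] also need both sets of vectors during preprocessing. For online queries, Larsen and Williams [13] save a subpolynomial factor in amortized Boolean matrix–vector multiplication. The online bounds for orthogonal vectors in [14] remain far from the batched ones.

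### 3.1 Intuition for the New Scheme

We keep Valiant's amplification and grouping, and replace the matrix multiplication. What we need is to multiply a stored matrix by one sign vector while reading about one cell per row.

Tabulating all answers would take too much space. In *coded caching*, due to Maddah-Ali and Niesen [15], one cell holds a sum of answers to different queries on different rows. A query knows a few rows completely and uses them to cancel the unwanted summands. We build such a code from lattice points in a ball. The geometry is related to the graphs of Alon, Moitra and Sudakov [16], which were applied to caching in [17].

One such code is too large to handle all sign vectors, so we merge the coordinates of the query in a binary tree and compress after each merge. This requires a decoder that is independent of the query and has almost as many outputs as inputs. We obtain it by superimposing many copies of the code on nearly disjoint sets of tensor coordinates. The superposition is inspired by Schönhage [18], Coppersmith [19] and [11], and the set system by [20]. A formal variable $\lambda$ separates the remaining errors from the answers, as in border rank algorithms [21].

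## 4 The New Proposal: Coded-MIPS

### 4.1 From MIPS to Products of Sign Sketches

Fix $1\le\kappa\le2/s$ and an integer $k\ge1$. Put
$$b=2^\ell,\qquad \alpha=\frac{1-c}{\kappa},\qquad \Gamma=e^{k\sqrt\alpha}.$$
Write the Chebyshev polynomial as $T_k(z)=2^{k-1}\prod_{j=1}^k(z-\omega_j)$, where $\omega_j\in[-1,1]$. Let
$$\bar x=[x/M;\,0],\qquad \bar q=\big[q/M;\,\sqrt{1-\|q\|^2/M^2}\big].$$
For $j\le k$, let $A_j$ be independent $(b-1)\times(D+1)$ standard Gaussian matrices. Define the asymmetric transformations
$$P_j(x)=\Big[\frac{\sqrt{\pi/2}}{(b-1)\kappa s}A_j\bar x;\ \ 1-\frac c\kappa-\omega_j\Big],\qquad Q_j(q)=[\,\mathrm{sign}(A_j\bar q);\ 1\,].$$
Only the query is reduced to signs, as in [22]. Set
$$Z_x=2^{k-1}\prod_{j=1}^kP_j(x)^TQ_j(q).$$

**Lemma 1.**

- *If $q^Tx\ge S_0$, then $\Pr[\,|Z_x|\ge\Gamma^{0.8}/4\,]\ge\Gamma^{-0.01}/4$.*
- *If $-\kappa S_0\le q^Tx\le cS_0$, then $\mathbb E Z_x^2\le\Gamma^{0.4}$.*

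**Proof.** Let $z=1+(q^Tx-cS_0)/(\kappa S_0)$ and $\eta=\alpha^2/50$. For a standard Gaussian vector $a$,
$$\mathbb E[(a^T\bar x)\,\mathrm{sign}(a^T\bar q)]=\sqrt{2/\pi}\;\bar q^T\bar x .$$
So the $j$-th factor of $Z_x$ has mean $z-\omega_j$ and variance at most $2/((b-1)\kappa^2s^2)$. This variance is at most $\eta^2$, by (1) and $\kappa s\alpha^2\ge((1-c)s)^2/2$. The factors are independent, so
$$\mathbb EZ_x=T_k(z),\qquad \mathbb EZ_x^2\le4^{k-1}\prod_j\big((z-\omega_j)^2+\eta^2\big)=|T_k(z+i\eta)|^2 .$$

In the first case $z\ge1+\alpha$. Hence
$$T_k(z)\ge\tfrac12(1+\sqrt{2\alpha})^k\ge\tfrac12\Gamma^{0.8},\qquad \frac{\mathbb EZ_x^2}{(\mathbb EZ_x)^2}\le\Big(1+\frac{\eta^2}{\alpha^2}\Big)^k\le\Gamma^{0.01}.$$
The Paley–Zygmund inequality for $|Z_x|$ gives the claim.

In the second case $z\in[-1,1]$. Write $z+i\eta=\cos(\phi+i\psi)$. Then
$$2\cosh\psi=|z+i\eta-1|+|z+i\eta+1|\le2+2\eta .$$
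Thus $|\psi|\le\sqrt{2\eta}\le\sqrt\alpha/5$, and $|T_k(z+i\eta)|\le e^{k|\psi|}\le\Gamma^{0.2}$. $\square$

The radius affects the length $b$ of each sketch. The next subsection makes the cost in the exponent polylogarithmic in $b$.

### 4.2 Coded Tables

We write $O(\lambda)$ for an expression containing only positive powers of $\lambda$.

**Definition** (Coded table). *Let $Y\subset\mathbb Z^{b'}$ be finite. A coded table for $Y$ with $r$ rows consists of matrices $\mathsf{Enc}$ and $\mathsf{Dec}_y$, $y\in Y$, over $\mathbb Z[\lambda,\lambda^{-1}]$, such that*
$$\mathsf{Dec}_y\,\mathsf{Enc}\,X=Xy+O(\lambda)$$
*for every real $r\times b'$ matrix $X$. On the left, $X$ is viewed as a vector of length $rb'$.*

The entries of $\mathsf{Enc}\,X$ are the *cells*. The *overhead* is at most $\theta$ if every $\mathsf{Dec}_y$ has at most $\theta r$ nonzero columns, that is, reads at most $\theta r$ cells. The *size* is the maximum of $rb'$, the number of cells, and the absolute values of the exponents of $\lambda$.

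In this subsection $\ell\ge100$ is any integer, and
$$\epsilon=1/\ell,\qquad\beta=2^{-4\ell},\qquad J=48\ell,\qquad W=3J .$$
Let $Y(m,p)$ be the set of 0/1 vectors made of $m$ blocks of length $p$, with at most $W$ ones in each block. We will halve the number of blocks while increasing $p$ only slightly.

Fix an integer $p$ with $4\ell^3\le\ln p=O(\ell^3)$. Two blocks together form a member of
$$\mathcal W=\{w\in\{0,1\}^{2p}: w\text{ has at most }2W\text{ ones}\}.$$

**Lemma 2.** *There are $d=O(\ell^6)$, an alphabet $\Sigma$ of size $4d^2$, a $\Sigma\times\Sigma$ integer matrix $H$ with an integer inverse, and sets $\mathcal R,\mathcal B\subset\Sigma^d$ such that*
$$0<|\mathcal R|\le|\Sigma|^d/8,\qquad |\mathcal B|\le\sigma|\mathcal R|,\qquad \sigma=5p^{1+9\epsilon},$$
*and the following holds. Each $w\in\mathcal W$ has*

- *a set $\mathcal B_w\subset\mathcal B$ with $|\mathcal B_w|\le|\mathcal R|$,*
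- *at most $\beta|\mathcal R|$ **bad** rows in $\mathcal R$,*
- *at most $\beta|\mathcal R|/(2p)$ **cached** rows in $\mathcal R$.*

*For data $(X_A)_{A\in\mathcal R}$ with $X_A\in\mathbb R^{2p}$, there are integer linear forms $G(B)$ in the data, zero for $B\notin\mathcal B$, such that for every $w$ and every row $A$ that is not bad for $w$,*
$$\sum_{B\in\mathcal B_w}H^{\otimes d}(A,B)\,G(B)=X_A^Tw+(\text{an integer linear form in the rows cached for }w). \tag{2}$$

**Proof.** *Directions.* Let $k_0=\lceil2W\log_2(2p+1)\rceil$, so that $|\mathcal W|\le2^{k_0}$, and let $d=2\ell^2(k_0+2)$. Choose $k_0$ random vectors in $\{\pm1\}^d$. Let $\mathcal V$ be the group they generate under coordinatewise multiplication.

Each nonempty product of generators is uniform. By Hoeffding's inequality, its coordinate sum exceeds $\epsilon d$ in absolute value with probability at most $2e^{-k_0-2}$. So with probability at least $1/2$,
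$$|\mathcal V|=2^{k_0}\quad\text{and}\quad |v^Tv'|\le\epsilon d\ \text{ for distinct }v,v'\in\mathcal V .$$
Fix such a group, and assign distinct vectors $v_w\in\mathcal V$ to the $w\in\mathcal W$.

*Alphabet.* Put
$$h=(1+6\epsilon)\ln p,\qquad\Delta=2d,\qquad\varrho=\Delta d/\sqrt{2h}.$$
Since $2\le2h\le d$, we have $2d^{3/2}\le\varrho<2d^2$. Let $\Sigma$ be the odd integers in $(-4d^2,4d^2)$. Let $H(a,a')=1$ if $|a-a'|=\Delta$, and $0$ otherwise. This is the adjacency matrix of disjoint paths with $4d$ vertices each, so $\det H=\pm1$.

*Rows and cells.* For odd $a$, let $\chi(a)=(-1)^t$, where $t$ is the integer nearest to $a/(2\Delta)$. There are no ties, because $\Delta$ is even. Apply $\chi$ to vectors coordinatewise. We have $\chi(-a)=\chi(a)$ and $\chi(a\pm2\Delta)=-\chi(a)$. Therefore, for all sign vectors $v,v'$,
$$A+\Delta v=A'+\Delta v'\quad\Longrightarrow\quad\chi(A)\chi(A')=vv'. \tag{3}$$

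Given a coset of $\mathcal V$, let $\mathcal R$ consist of the $A\in\Sigma^d$ with $\|A\|\le\varrho$ and $\chi(A)$ in that coset. Call $A\in\mathcal R$

- bad for $w$ if $|A^Tv_w|>\epsilon\Delta d$,
- cached for $w$ if $A^Tv_w\ge(1-2\epsilon)\Delta d$.

Every cached row is bad. Let $\mathcal B_w=\{A+\Delta v_w: A\in\mathcal R\text{ not bad for }w\}$ and $\mathcal B=\bigcup_w\mathcal B_w$. Every $B\in\mathcal B$ has odd coordinates and satisfies
$$\|B\|^2\le\varrho^2+(1+2\epsilon)\Delta^2d=\varrho^2\Big(1+\frac{2h(1+2\epsilon)}d\Big)=:\varrho'^2 .$$
As $\varrho'\le2\varrho$, we have $\mathcal B\subset\Sigma^d$.

*Choice of coset.* As the coset varies, the sets $\mathcal R$ partition the odd vectors in the ball of radius $\varrho$. By (3), the sets $\mathcal B$ are disjoint subsets of the ball of radius $\varrho'$. Compare volumes, using cubes of side 2 centered at the odd vectors. Some coset with $\mathcal R\ne\emptyset$ then has
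$$\frac{|\mathcal B|}{|\mathcal R|}\le\Big(\frac{\varrho'+\sqrt d}{\varrho-\sqrt d}\Big)^d\le e^{(1+2\epsilon)h}\Big(\frac{1+1/(2d)}{1-1/(2d)}\Big)^d\le5p^{1+9\epsilon}.$$
Fix this coset. Since $\varrho<2d^2$, also $|\mathcal R|\le2^{-d}|\Sigma|^d$.

*Few bad and cached rows.* The set $\mathcal R$ is invariant under changing the sign of any coordinate. For uniform $A\in\mathcal R$ and $t>0$, Hoeffding's inequality therefore gives
$$\Pr[A^Tv_w\ge t\Delta d]\le e^{-t^2h}.$$
The bad fraction is at most $2e^{-\epsilon^2h}\le2e^{-4\ell}\le\beta$. The cached fraction is at most $e^{-(1-4\epsilon)h}\le p^{-1-\epsilon}\le\beta/(2p)$.

*Decoding.* Let $G(B)$ be the sum of $X_A^Tw$ over all pairs $(A,w)$ such that $A$ is not bad for $w$ and $A+\Delta v_w=B$.

Suppose that $A$ is not bad for $w$, and that $A+\Delta v_w=A'+\Delta v'$ for some $A'\in\mathcal R\setminus\{A\}$ and some sign vector $v'$. By (3), $v'\in\mathcal V\setminus\{v_w\}$. Hence
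$$A'^Tv_w=A^Tv_w+\Delta(d-v'^Tv_w)\ge(1-2\epsilon)\Delta d,$$
so $A'$ is cached for $w$.

This has two consequences. First, all summands of $G(A+\Delta v_w)$ other than $X_A^Tw$ come from rows cached for $w$. Second, among the rows that are not bad for $w$, only $A$ is adjacent to $A+\Delta v_w$ in $H^{\otimes d}$. Together these prove (2). $\square$

The decoder in (2) has up to $\sigma$ inputs per output. The next lemma brings this ratio close to one, which makes recursion possible.

**Lemma 3.** *Let $p'=\lceil p^{1+10\epsilon}\rceil$ and $1\le m\le2^\ell$. Suppose $Y(m,p')$ has a coded table with overhead $\theta\le2$. Then $Y(2m,p)$ has one with overhead at most $\theta+3Wm^2\beta$, whose size is larger by a factor of at most $2^{O(\ell^{29})}$.*

**Proof.** Take the objects of Lemma 2 and set
$$\mu=|\mathcal R|/|\Sigma|^d,\qquad K=\lfloor1/(4\mu)\rfloor,\qquad L=4(W+1)^3d|\Sigma| .$$
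Then $1/8\le K\mu\le1/4$.

*Step 1: windows.* A *layer* is an array $\xi\in\Sigma^{d\times L}$. A *window* $I$ selects one position in each of the $d$ lines, and so defines $\xi_I\in\Sigma^d$. Choose windows $I_1,\dots,I_K$ independently and uniformly. For distinct indices put
$$o(t_1,\dots,t_j)=jd-|I_{t_1}\cup\dots\cup I_{t_j}|.$$
Exposing the positions one at a time gives, for $j\le W+1$,
$$\mathbb E\,|\Sigma|^{o(t_1,\dots,t_j)}\le(1+j|\Sigma|/L)^{jd}\le1+\frac1{2(W+1)} .$$
Apply Markov's inequality to the average of $|\Sigma|^o-1\ge0$, and take a union bound over $j$. With probability at least $1/2$,
$$\sum_{t_1,\dots,t_j\text{ distinct}}|\Sigma|^{o(t_1,\dots,t_j)}\le2K^j\qquad(1\le j\le W+1). \tag{4}$$
Fix such windows.

Let $U_1,\dots,U_j\subset\Sigma^d$ have densities $\mu_1,\dots,\mu_j$. At most $\prod_i|U_i|$ assignments to a union of $j$ windows put the $i$-th window in $U_i$ for every $i$. So, for a uniform layer $\xi$ and $j\le W+1$,
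$$\sum_{t_1,\dots,t_j\text{ distinct}}\Pr[\xi_{I_{t_i}}\in U_i\text{ for all }i]\le2K^j\prod_i\mu_i. \tag{5}$$

*Step 2: copies of $\mathcal R$.* An assignment to the positions outside $I_t$ is *free for $t$* if no completion $\xi$ of it has $\xi_{I_{t'}}\in\mathcal R$ for any $t'\ne t$. A uniform assignment fails to be free with probability at most $\sum_{t'\ne t}\mu|\Sigma|^{o(t,t')}$.

A layer $\xi$ is *owned by $t$* if $\xi_{I_t}\in\mathcal R$ and the rest of $\xi$ is free for $t$. A layer has at most one owner. By (4), the fraction of owned layers is at least $K\mu-2(K\mu)^2\ge1/16$.

Let $\Omega$ be the set of sequences of $J$ layers. Let $\Xi\subset\Omega$ consist of the sequences with at least one owned layer. Then
$$|\Xi|\ge(1-e^{-J/16})|\Omega|\ge(1-\beta)|\Omega| .$$
For $\xi\in\Xi$, let $j(\xi)$ be the index of its first owned layer and $t(\xi)$ the owner of that layer.

A *slot* $\iota=(j,t)$ is the window $I_t$ in layer $j$. Write $\xi_\iota$ and $\xi_{-\iota}$ for the parts of $\xi\in\Omega$ inside and outside the slot. A *copy* is a pair $(\iota,\zeta)$ in which $\zeta$ assigns all positions outside $\iota=(j,t)$, the layers before $j$ are not owned, and the part in layer $j$ is free for $t$.

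The rows of a copy are obtained by filling its slot with the members of $\mathcal R$. The copies partition $\Xi$. Each inherits its bad and cached rows from Lemma 2, so the same fractions hold in $\Xi$.

*Step 3: one decoder for all queries.* Consider data with rows $X_\xi\in\mathbb R^{2p}$, $\xi\in\Xi$. Let $G_{\iota,\zeta}$ be the forms of Lemma 2 for the copy $(\iota,\zeta)$. Let $G_{\iota,\zeta}=0$ if the pair is not a copy. For $\tau\in\Omega$ and $\iota=(j,t)$, define
$$g_\iota(\tau)=\lambda^{-j}\sum_\zeta (H^{-1})^{\otimes}(\tau_{-\iota},\zeta)\,G_{\iota,\zeta}(\tau_\iota),\qquad V_w(\tau)=\sum_{\iota:\ \tau_\iota\in\mathcal B_w}g_\iota(\tau).$$
Here $\otimes$ denotes the tensor power over all the positions involved. Define the $\Xi\times\Omega$ matrix
$$\mathsf C(\xi,\tau)=\lambda^{j(\xi)}H^{\otimes}(\xi,\tau),$$
which does not depend on $w$. Outside each slot, $H$ cancels $H^{-1}$. Therefore
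$$(\mathsf CV_w)(\xi)=\sum_{\iota=(j,t)}\lambda^{j(\xi)-j}\sum_{B\in\mathcal B_w}H^{\otimes d}(\xi_\iota,B)\,G_{\iota,\xi_{-\iota}}(B).$$

There are three kinds of terms besides $\iota=(j(\xi),t(\xi))$.

- If $j<j(\xi)$, the term is $O(\lambda)$.
- If $j>j(\xi)$, an earlier layer is owned. So $(\iota,\xi_{-\iota})$ is not a copy, and the term is zero.
- If $j=j(\xi)$ and $t\ne t(\xi)$, then $\xi$ itself shows that the assignment is not free for $t$. The term is again zero.

By (2), for every $\xi$ that is not bad for $w$,
$$(\mathsf CV_w)(\xi)=X_\xi^Tw+(\text{an integer linear form in the rows cached for }w)+O(\lambda). \tag{6}$$

*Step 4: few summands.* Call a slot *listed* at $\tau$ if $\tau_\iota\in\mathcal B$, and *active* if $\tau_\iota\in\mathcal B_w$. Let $N$ and $N_w$ count these slots. If $N\le p'$, call the first $\min(W,N_w)$ active slots *regular*. All other active slots are *surplus*. Their number is at most
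$$\binom{N_w}{W+1}+\frac{N_wN}{p'} .$$

Take $\tau$ uniform. By (5), the active count $N'$ in one layer satisfies $\mathbb E\binom{N'}{i}\le2^{-i}/i!$ for $0\le i\le W+1$. The layers are independent, so Vandermonde's identity gives
$$\mathbb E\binom{N_w}{W+1}\le\frac{(J/2)^{W+1}}{(W+1)!}\le2^{-W-1}\le\beta .$$
Also by (5) and independence,
$$\mathbb E[N_wN]\le JK\mu+2(JK\mu)^2\sigma\le J^2\sigma\le\beta p',$$
where the last step uses $p^\epsilon\ge e^{4\ell^2}$. Thus every $w$ has at most $2\beta|\Omega|$ surplus slots, summed over all $\tau$.

*Step 5: the table.* Let the given table have $r$ rows. The new table has row set $[r]\times\Xi$. Pair the $2m$ blocks, so that a query becomes $(w_1,\dots,w_m)\in\mathcal W^m$. Apply Step 3 to each $a\in[r]$ and each pair $i\in[m]$, obtaining $g^{a,i}_\iota(\tau)$ and $V^{a,i}_{w_i}(\tau)$.

Store every entry of the data and every $g^{a,i}_\iota(\tau)$. For each $\tau$ with at most $p'$ listed slots, also form an $r\times mp'$ matrix. Block $i$ of its row $a$ holds the listed values $g^{a,i}_\iota(\tau)$, padded with zeros. Encode this matrix by the given table, with $\lambda$ replaced by $\lambda^{J+1}$ in that table.

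A query proceeds as follows.

1. Compute $\sum_iV^{a,i}_{w_i}(\tau)$ for all $a$ and $\tau$. At each $\tau$, the regular slots form a vector in $Y(m,p')$ that is independent of $a$, so the given table supplies their sums. Read the surplus summands directly. This uses at most $(\theta+2m\beta)r|\Omega|$ cells. The error is $O(\lambda)$, since the $g$'s have no exponent below $-J$.
2. Apply $\mathsf C$, which has no negative exponents. Read the cached rows of each pair of blocks, and subtract their contribution in (6). This uses at most $m\beta r|\Xi|$ cells.
3. At most $m\beta r|\Xi|$ rows are bad for some $w_i$. Recompute each from the stored data, using at most $2Wm$ cells.

By linearity and (6), every output is correct up to $O(\lambda)$. The overhead is at most
$$\frac{\theta+2m\beta}{1-\beta}+m\beta+2Wm^2\beta\le\theta+3Wm^2\beta .$$

Finally, $\log|\Omega|=JdL\log|\Sigma|=O(\ell^{28}\log\ell)$, and $JK$, $p$ and $m$ are at most $|\Omega|$. A bound $e$ on the exponents becomes at most $(J+1)e+J$. This proves the size bound. $\square$

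**Theorem 1.** *For $\ell\ge100$ and $b=2^\ell$, the set $\{\pm1\}^b$ has a coded table with overhead at most $1+2^{-\ell}$ and size at most $2^\nu$, where $\ell\le\nu=O(\ell^{30})$. It can be built in expected time $2^{O(\nu)}$. Given $y$, the matrix $\mathsf{Dec}_y$ can be computed in time $2^{O(\nu)}$.*

**Proof.** Let $p_0=\lceil e^{4\ell^3}\rceil$ and $p_{i+1}=\lceil p_i^{1+10\epsilon}\rceil$. Then
$$\ln p_\ell\le(1+11/\ell)^\ell\ln p_0=O(\ell^3).$$
For $Y(1,p_\ell)$, use one row and one cell per query. This table has overhead 1 and size $2^{O(\ell^4)}$.

Applying Lemma 3 $\ell$ times gives a table for $Y(b,p_0)$ of size $2^{O(\ell^{30})}$. Its overhead is at most $1+3W\ell\,2^{-2\ell}\le1+2^{-\ell}$. To handle sign vectors, put the $i$-th data column and its negative in block $i$, and let the query select one of them.

The only random choices are the groups $\mathcal V$ and the windows. Each succeeds with probability at least $1/2$ and can be checked by enumeration in time $2^{O(\nu)}$. The coset is also found by enumeration. Everything else is explicit, and the recursion for $\mathsf{Dec}_y$ has $2^{O(\nu)}$ nodes. $\square$

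### 4.3 Fast Evaluation of Many Products

**Lemma 4.** *Any tensors $F_1,\dots,F_{n'}\in(\mathbb R^b)^{\otimes k}$ can be preprocessed in expected time and space $n'\,2^{\nu k}k^22^{O(\nu)}$, so that the following holds. Given $y_1,\dots,y_k\in\{\pm1\}^b$, all values $\langle F_i,y_1\otimes\dots\otimes y_k\rangle$ can be computed exactly in time*
$$(n'+2^{\nu k})\,(1+2^{-\ell})^k\,k^2\,2^{O(\nu)} .$$

**Proof.** Take the table of Theorem 1, with $r$ rows. Split the tensors into batches of $r^k$, padding the last with zeros. View a batch as a vector in $(\mathbb R^r\otimes\mathbb R^b)^{\otimes k}$, and store its image under $\mathsf{Enc}^{\otimes k}$. We have
$$\Big(\bigotimes_j\mathsf{Dec}_{y_j}\Big)\mathsf{Enc}^{\otimes k}=\bigotimes_j\big(I_r\otimes y_j^T\big)+O(\lambda),$$
so the answers are the constant coefficients after decoding.

The cells needed form a product set of size at most $((1+2^{-\ell})r)^k$. Read them, and apply the $k$ decoders one tensor coordinate at a time, as in Yates's algorithm. No intermediate array exceeds this size bound. Each entry is a Laurent polynomial with $O(k2^\nu)$ coefficients, and is computed in time $k2^{O(\nu)}$.

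Encoding is done in the same way, with arrays of at most $2^{\nu k}$ entries. $\square$

### 4.4 Parameter Selection

Given $0<\delta\le1$, set
$$k=\Big\lfloor\frac{\delta\log_2n}{2\nu}\Big\rfloor .$$
If $k=0$, use a linear scan. Otherwise, for each power of two $\kappa\in[1,2/s]$, build $\lceil20\Gamma^{0.01}\rceil$ independent repetitions of the following structure.

**Preprocessing.** Draw the transformations of Section 4.1 and independent uniform signs $e_x$, $x\in\mathcal S$. Split $\mathcal S$ into $\lceil n/g\rceil$ groups of size at most $g=\lceil\sqrt\Gamma\rceil$. Apply Lemma 4 to the group tensors
$$F_{\mathcal G}=2^{k-1}\sum_{x\in\mathcal G}e_x\,P_1(x)\otimes\dots\otimes P_k(x).$$

**Query.** Use $y_j=Q_j(q)$ to obtain $\sum_{x\in\mathcal G}e_xZ_x$ for every group. Scan the groups for which this sum has absolute value at least $\Gamma^{0.8}/4$. Stop at the first point with $q^Tx\ge cS_0$.

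## 5 Reduce Dependence on the Radius

It remains to choose $\kappa$ for a given query. Sample $\lceil\sqrt n\rceil$ points of $\mathcal S$ independently and uniformly. Take the least power of two $\kappa\ge1$ such that all sampled points have $q^Tx\ge-\kappa S_0$, and run the repetitions for this $\kappa$. Note that $\kappa\le2\kappa(q)\le2/s$.

Below, $O^*$ hides a factor $D\,2^{O(\ell^{30})}\log^2n$. For fixed $c$ and $s$, this factor is $O(D\log^2n)$. The following is the main result.

**Theorem 2.** *For every $0<\delta\le1$, $c$-approximate MIPS in a bounded space has an index with space and expected preprocessing time $O^*(n^{1+\delta})$. The expected time for a query $q$ is $O^*(n^{1-\gamma(q)})$, where*
$$\gamma(q)=\frac{\delta}{8\nu}\sqrt{\frac{1-c}{\kappa(q)}},\qquad \nu=O\Big(\log^{30}\frac{2M^2}{(1-c)S_0}\Big).$$
*For the unsigned problem, the same holds with $\kappa(q)$ replaced by 1.*

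**Proof.** If $k=0$, then $n^{\gamma(q)}\le2$ and the scan meets the bound. Assume $k\ge1$.

*Space and preprocessing.* We have $b^k\le2^{\nu k}\le n^{\delta/2}$ and $\Gamma\le e^k\le n^{\delta/10}$. There are $O(\ell)$ values of $\kappa$. The bounds follow from Lemma 4.

*Correctness.* Let $q^Tx\ge S_0$. With everything else fixed, at least one of the two values of $e_x$ makes the sum of its group at least $|Z_x|$ in absolute value. By Lemma 1, a repetition selects this group with probability at least $\Gamma^{-0.01}/8$, whichever $\kappa$ was chosen. All repetitions fail with probability at most $e^{-2.5}<0.1$.

*Query time.* Condition on the sample. By (1), $2^{-\ell}\le\sqrt\alpha/10$. So Lemma 4 computes the sums of one repetition in time
$$O^*\big((n\Gamma^{-0.5}+\sqrt n)\,\Gamma^{0.1}\big).$$
The scanned groups are of three kinds.

- *Some point has $q^Tx\ge cS_0$.* At most one such group is scanned.
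- *All inner products lie in $[-\kappa S_0,cS_0]$.* The signs are independent, so the sum has second moment at most $g\Gamma^{0.4}$ by Lemma 1. The group is selected with probability at most $16g\Gamma^{-1.2}\le32\Gamma^{-0.7}$.
- *Some point has $q^Tx<-\kappa S_0$.* This inner product is below the minimum of the sample. Over the choice of the sample, the expected number of such points is at most $\sum_{i=1}^n(1-i/n)^{\lceil\sqrt n\rceil}\le\sqrt n$.

Over all repetitions, the terms involving $\sqrt n$ contribute $O^*(\sqrt n\,e^k)=O^*(n^{0.6})$ in expectation. The other terms contribute $O^*(n\Gamma^{-0.39})$. Finally,
$$\Gamma\ge e^{-1}n^{\delta\sqrt\alpha/(2\nu)},\qquad \alpha\ge\frac{1-c}{2\kappa(q)},\qquad \frac{0.39}{2\sqrt2}\ge\frac18 ,$$
which gives the stated time.

*Unsigned search.* Index $\mathcal S\cup-\mathcal S$, always use $\kappa=1$, and stop at any scanned point with $|q^Tx|\ge cS_0$. Scanning a group of the third kind now ends the search. The rest of the proof is unchanged. $\square$

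To put this in the form of [1], fix $c$ and $s$, take $\delta=1/2$, and absorb the logarithms by halving the saving. We obtain query time $O(Dn^\rho)$ and space $O(Dn^{1+\rho})$, where
$$1-\rho=\begin{cases}\Omega\big(\sqrt{(1-c)s}\,/\ell^{30}\big)&\text{for all inputs,}\\[2pt] \Omega\big(\sqrt{1-c}\,/\ell^{30}\big)&\text{if no inner product is below }-S_0 .\end{cases}$$
For $s\le1/2$, the saving in Fact 1 is at most $8(1-c)s$.

## 6 Remove Dependence on Norms and Threshold

For unsigned search, one more asymmetric transformation eliminates $M$ and $S_0$. It uses approximate barycentric spanners.

**Fact 2** (Awerbuch and Kleinberg [23]). *Given $n$ points in $\mathbb R^D$, one can find among them, in time $nD^{O(1)}$, a basis of their span in which every point has all its coefficients in $[-2,2]$.*

**Theorem 3.** *Let $\mathcal S\subset\mathbb R^D$ be any set of $n$ points. Let $0<c<1$, $0<\delta\le1$ and $\Lambda=\log_2(2D/(1-c))$. There is an index that, for any fixed $q\in\mathbb R^D$, returns with probability at least $0.9$ a point $x\in\mathcal S$ with*
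$$|q^Tx|\ge c\max_{x'\in\mathcal S}|q^Tx'| .$$
*Up to a factor $2^{O(\Lambda^{30})}\log^2n$, its space and expected preprocessing time are $n^{1+\delta}$, and its expected query time is*
$$n^{1-\Omega(\delta\sqrt{1-c}/\Lambda^{30})}.$$
*If all inner products with $q$ are nonnegative, the result is a $c$-approximate maximum inner product.*

**Proof.** We may assume $c\ge1/2$. Let the columns of $U$ be the basis from Fact 2, and write $x=U\hat x$. If $U^Tq=0$, all inner products vanish and any point will do. Otherwise put
$$P(x)=\frac{\hat x}{2\sqrt D},\qquad Q(q)=\frac{U^Tq}{\|U^Tq\|}.$$
Both vectors have norm at most 1. All inner products with $q$ are multiplied by the same positive number. Since the basis vectors belong to $\mathcal S$,
$$u^*:=\max_{x\in\mathcal S}|Q(q)^TP(x)|\ \ge\ \frac{\|Q(q)\|_\infty}{2\sqrt D}\ \ge\ \frac1{2D}.$$

Build the unsigned index of Theorem 2 with ratio $\sqrt c$ for each threshold $1,c^{1/2},c,\dots$, ending with the first that is at most $1/(2D)$. There are $2^{O(\Lambda)}$ thresholds, and each has $\ell=O(\Lambda)$.

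Query all these indexes and return the best point found. One threshold lies in $[\sqrt c\,u^*,u^*]$. With probability at least $0.9$, its index returns a point of value at least $cu^*$. The time bound follows from $1-\sqrt c\ge(1-c)/2$. $\square$

For example, with $c$ and $\delta$ fixed and $D=(\log n)^{O(1)}$, the query time is $n^{1-1/(\log\log n)^{O(1)}}$, whatever the norms.

## 7 Conclusion

Hashing schemes for MIPS have a saving proportional to $S_0/M^2$ when this ratio is small. Coded-MIPS has a saving that is inverse polylogarithmic in $M^2/S_0$, provided no inner product is far below $-S_0$. It needs no such condition for unsigned search, and it gives a nearly quadratic improvement for all other queries.

Two limitations remain. The result is asymptotic: the constants and the exponent 30 are large, and hashing keeps the better exponent unless $(1-c)s$ is very small. Also, we have not obtained an inverse polylogarithmic saving for signed queries with strongly negative inner products. For those queries our bound is still weaker than the batched bound of [10].
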